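\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsfonts, amssymb, amsmath, amsthm}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\nnz}{nnz}
\def\R{\mathbb{R}}
\def\tO{\widetilde O}
\def\dr{d_{\mathrm{row}}}
\def\dc{d_{\mathrm{col}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Motzkin's Method with Near-Maximal Residuals\\ in Amortized $\tO(m+n)$ Time per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motzkin's method solves a linear system by repeatedly projecting onto the farthest equation. Finding that equation directly takes a product with the whole $m\times n$ matrix, and existing sketches avoid the full search by weakening the choice. We show that the choice can be kept almost intact. Fix $\delta\in(0,1)$ and any matrix whose rows and columns can be read. With high probability, every step of our method uses an equation at least $1-\delta$ times as far as the farthest one. The amortized cost is $\tO(m+n)$ per step, plus about one matrix-vector product per bit of accuracy, and no Gram matrix is formed. The method extends to inequalities, to greedy coordinate descent for smooth convex linear models and, under a restricted singular value bound, to orthogonal matching pursuit. We also prove two conditional lower bounds. For $\delta<1/2$, an amortized cost of $m^{1-\alpha}\,\mathrm{poly}(n)$ with $\alpha>0$ would refute the Orthogonal Vectors hypothesis. Attaining our cost with $\delta=0$ would detect triangles in graphs in nearly quadratic time.
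\end{abstract}

\section{Introduction}
Consider a system of linear equations
\begin{equation}\label{system}
Ax=b,
\end{equation}
where $A$ is a real $m\times n$ matrix with rows $a_1,\dots,a_m$ and $m,n\ge2$. We discard zero rows and columns and rescale the equations so that $\|a_i\|_2=1$. This takes one pass over $A$ and does not move the hyperplanes.

The Kaczmarz method picks an index $i$ at every step and projects onto the $i$-th hyperplane:
\begin{equation}\label{iter}
x_{k+1}=x_k-(\langle a_i,x_k\rangle-b_i)\,a_i .
\end{equation}
Suppose for now that \eqref{system} has a unique solution $x_*$. For independent uniform indices, Strohmer and Vershynin \cite{SV} proved that
\begin{equation}\label{rk_rate}
\E\|x_k-x_*\|_2^2\le\Big(1-\frac{s_{min}^2(A)}{m}\Big)^k\|x_0-x_*\|_2^2 .
\end{equation}
Throughout, $s_{min}(A)$ is the smallest singular value of $A$, and $\nnz(A)$ is its number of nonzero entries. The largest numbers of nonzero entries in a row and in a column are $\dr$ and $\dc$. For a run of at most $K$ steps, $\tO$ hides a fixed power of $\log(mnK)$.

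The rule of Agmon \cite{Agm} and of Motzkin and Schoenberg \cite{MS} picks the farthest hyperplane instead. For $0<\theta\le1$, we call a step \emph{$\theta$-greedy} if
\begin{equation}\label{greedy}
|\langle a_i,x_k\rangle-b_i|\ge\theta\,\|Ax_k-b\|_\infty .
\end{equation}
Motzkin's method is the case $\theta=1$. In approximation theory the same iteration is known as matching pursuit \cite{MZ}, or as the weak greedy algorithm when $\theta<1$ \cite{Tem}. A $\theta$-greedy step lowers the squared error by at least $\theta^2\|Ax_k-b\|_\infty^2$, so
\begin{equation}\label{greedy_rate}
\|x_k-x_*\|_2^2\le\prod_{j<k}\Big(1-\frac{\theta^2s_{min}^2(A)}{\gamma_j}\Big)\|x_0-x_*\|_2^2,
\qquad \gamma_j:=\frac{\|Ax_j-b\|_2^2}{\|Ax_j-b\|_\infty^2};
\end{equation}
see \cite{HN,Nut}. The \emph{dynamic range} $\gamma_j$ lies between $1$ and $m$. Thus the gain over \eqref{rk_rate} can be large, and a value of $\theta$ close to one retains almost all of it.

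The difficulty is the search. The projection \eqref{iter} costs $O(n)$ operations, while the residual $Ax_k-b$ costs $O(mn)$. The residual can be updated in $O(m)$ operations if the $m\times m$ matrix $AA^T$ has been computed and stored \cite{MZ,GMMN}. For sparse matrices, Nutini et al.\ \cite{Nut} update it in $O(\dr\dc\log m)$ operations.

Several randomized searches have been proposed. Eldar and Needell \cite{EN} estimate residuals through a Johnson--Lindenstrauss map. Their error is additive and does not shrink with the residual (see \cite[Section 7.2]{Nut}). The SKM method of De Loera, Haddock and Needell \cite{DHN} searches a random block of $s$ rows. Rebrova and Needell \cite{RN}, whose work is our starting point, search $s$ Gaussian combinations of the rows, in the sketch-and-project framework of \cite{GR}. Their analysis points to a gain of order $\log s$ per iteration, but the Gaussian methods were not the fastest in their timings. None of these searches guarantees \eqref{greedy} for the original system. This leaves a basic question: can sketching make Motzkin's own choice of equation cheap on an arbitrary matrix?

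We prove that it can, for every fixed $\theta<1$. With high probability, the amortized cost is $\tO(\dr+\dc)$ per step, apart from a term $\tO(\nnz(A))$ per bit of accuracy (Theorem~\ref{main}). When rows and columns have comparable lengths, this is the cost of a randomized Kaczmarz step up to logarithms. Under the Orthogonal Vectors hypothesis, the exponent of $m$ is optimal for every fixed $\theta\in(1/2,1)$ (Theorem~\ref{ov}). The case $\theta=1$ is at least as hard as triangle detection (Theorem~\ref{triangle}).

\section{Proposed method}
From here on, each constraint may be an equation or an inequality $\langle a_i,x\rangle\le b_i$, and we assume neither consistency nor full rank. Put $\varphi_i(u)=|u|$ for an equation and $\varphi_i(u)=\max(u,0)$ for an inequality. Let
$$
F(r):=\max_i\varphi_i(r_i),\qquad f(x):=F(Ax-b).
$$
Then $f(x)$ is the distance from $x$ to the farthest constraint. We have $|F(r)-F(r')|\le\|r-r'\|_\infty$, and $f$ is $1$-Lipschitz. A step is the orthogonal projection onto the chosen constraint. An index $i$ is $\theta$-greedy at $x$ if $\varphi_i(\langle a_i,x\rangle-b_i)\ge\theta f(x)$.

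We keep all the equations and sketch the \emph{increments} $x_u-x_t$ of the iterates. Estimating all entries of $Av$ with error $\delta\tau$ takes about $\|v\|_2^2/(\delta\tau)^2$ sampled columns. After $k$ steps of length $\tau$, the triangle inequality would therefore call for $k^2/\delta^2$ columns. However, projections cannot travel that far. We will see that they satisfy
\begin{equation}\label{slow}
\|x_u-x_t\|_2^2\le\Lambda\,(u-t)\,f(x_t)^2\qquad\text{for all }t\le u
\end{equation}
with $\Lambda=1$, so about $k/\delta^2$ columns suffice. Two difficulties remain. Errors accumulate, which we control by a dyadic decomposition of time. Also, $f(x_k)$ can rise and fall by large factors, so we keep separate estimates at several scales.

Fix a step limit $K$, an accuracy $\delta\in(0,1)$, a tolerance $\varepsilon\in(0,1)$ and a number $\Lambda\in[1,n]$. Set
$$
H=\lceil\log_2n\rceil,\qquad J=\big\lceil\log_2\big(1+\sqrt{\Lambda2^H}\big)\big\rceil,\qquad L=\ln\big(3(J+1)m^2K^3\big).
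$$
Both $H$ and $J$ are $O(\log n)$.

\subsection{Column sketch of an increment}
For a scale $\tau>0$, let
\begin{equation}\label{parameters}
B=\frac{\delta\tau}{16L},\qquad \eta=\frac{\delta\tau}{16\sqrt{HL}},
\end{equation}
and let $\clip(w)$ be the point of $[-B,B]$ nearest to $w$. Given $v\in\R^n$, draw fresh independent Bernoulli variables $\xi_j$ with means $\pi_j=\min(1,v_j^2/\eta^2)$. Our estimate of $Av$ is
\begin{equation}\label{sketch}
\mathcal S_\tau(v)_i:=\sum_{j:\,\pi_j=1}A_{ij}v_j+\sum_{j:\,0<\pi_j<1}\xi_j\clip\Big(\frac{A_{ij}v_j}{\pi_j}\Big),\qquad 1\le i\le m.
\end{equation}
It reads only the columns with $\xi_j=1$. Sampling by squared coordinates followed by clipping is the estimator of Clarkson, Hazan and Woodruff \cite{CHW}, in a form convenient for us.

\subsection{Increment Sketched Motzkin (ISM)}\label{algorithm}
The following \emph{selection procedure} receives $x_0,x_1,\dots$ one at a time and selects an index for each, at most $K$ times. It works in phases, the first of which starts at $x_0$. Within a phase we count time from zero and write the iterates as $x_{(0)},x_{(1)},\dots$. A \emph{dyadic interval} is a set of integers $[j2^h,(j+1)2^h)$ contained in $[0,2^H)$.

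\begin{enumerate}
\item \emph{Starting a phase.} Compute $r=Ax_{(0)}-b$ exactly. If $F(r)\le\varepsilon f(x_0)$, stop. Otherwise select an index attaining $F(r)$, and define the scales $\tau_\ell=2^\ell F(r)$ for $0\le\ell\le J$. Time $0$ counts as a call of every scale, with estimate $\hat r^{\,\ell,0}=r$.

\item \emph{Calling scale $\ell$ at time $t\ge1$.} Let $I$ be the smallest dyadic interval that contains $t$ and the time of an earlier call of scale $\ell$. We say that this call \emph{uses} $I$. Let $t'$ be the time of the first call of scale $\ell$ in $I$, and put
$$
\hat r^{\,\ell,t}=\hat r^{\,\ell,t'}+\mathcal S_{\tau_\ell}(x_{(t)}-x_{(t')}).
$$

\item \emph{Selecting at time $1\le t<2^H$.} Call the scales in the order $\ell=J,J-1,\dots,0$. As soon as $F(\hat r^{\,\ell,t})>3\tau_\ell/8$, select an index attaining $F(\hat r^{\,\ell,t})$ and call no further scales.

\item \emph{Ending a phase.} If no scale passes this test, or if $t=2^H$, start a new phase at the current iterate.
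\end{enumerate}

The ISM method runs this procedure with $\Lambda=1$ and projects exactly onto each selected constraint.

\begin{theorem}\label{main}
Consider any system of $m$ linear equations and inequalities in $n$ unknowns, with unit rows and with access to rows and columns. For any $x_0$, the following hold with probability at least $1-1/(mK)$.
\begin{enumerate}
\item[(a)] Every step of ISM is $(1-\delta)$-greedy. The method takes $K$ steps, or stops earlier at a point with $f(x_k)\le\varepsilon f(x_0)$.
\item[(b)] If it takes $k$ steps, its total number of operations, including preprocessing, is
\begin{equation}\label{dense_cost}
O\Big(k\big(\delta^{-2}m\log^4(mnK)+n\log n\big)+mn\log\frac2\varepsilon\Big).
\end{equation}
It stores $O((m+n)\log^2n)$ numbers besides the input.
\item[(c)] With sparse data structures, the number of operations is
\begin{equation}\label{sparse_cost}
\tO\Big(k\,(\dr+\delta^{-2}\dc)+\nnz(A)\log\frac2\varepsilon\Big).
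\end{equation}
\end{enumerate}
\end{theorem}

The bounds involve no condition number and no coherence parameter. On the event of the theorem, every deterministic result about $(1-\delta)$-greedy sequences applies to ISM. In particular, \eqref{greedy_rate} holds with $\theta=1-\delta$ when \eqref{system} has a unique solution.

\begin{remark}
Sketching increments over geometrically spaced windows is a known technique in interior point methods \cite{BLSS}. The closest tool we know is the matrix-vector maintenance of Carmon, Jambulapati, Jin and Sidford \cite{CJJS}. It maintains $Ax$ to a fixed additive accuracy, and its cost bound is quadratic in the length of the path of $x$. For $k$ Motzkin steps of similar length, that bound is quadratic in $k$. What is new here is the use of \eqref{slow} to make the cost linear in $k$, together with an accuracy that follows the current value of $f$.
\end{remark}

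\subsection{Other greedy methods}
The selection procedure uses nothing about the iterates except \eqref{slow}. Let all constraints be equations, and consider two further methods.

\emph{Gauss--Southwell coordinate descent.} Let $\Phi(y)=g(A^Ty)-\langle b,y\rangle$, where $g:\R^n\to\R$ is convex with a $1$-Lipschitz gradient. This covers least squares and logistic regression with $m$ normalized features and $n$ samples. With $x_k=\nabla g(A^Ty_k)$ we have $\nabla\Phi(y_k)=Ax_k-b$. The step is $y_{k+1}=y_k-\partial_i\Phi(y_k)e_i$.

\emph{Orthogonal matching pursuit (OMP).} Here $x_k$ is the projection of $x_0$ onto the solution set of all equations selected so far. For $x_0=0$ and $b=Ax_*$, this is OMP for the signal $x_*$ and the dictionary $\{a_i\}$. See \cite{LNW} for its use as a linear solver.

\begin{theorem}\label{others}
For coordinate descent, take $\Lambda=1$. For OMP, assume that every set of at most $K$ rows is linearly independent with smallest singular value at least $\mu\ge n^{-1/2}$, and take $\Lambda=\mu^{-2}$. In both cases the following holds with probability at least $1-1/(mK)$. Every selected index is $(1-\delta)$-greedy, and the $k\le K$ selections cost
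$$
\tO\Big(k\,(\Lambda\delta^{-2}m+n)+mn\log\frac2\varepsilon\Big)
$$
operations in total, not counting the computation of the iterates.
\end{theorem}

The iterates cost $O(nk)$ for least squares and logistic regression, and $O(nk^2)$ for OMP. The direct search costs $O(kmn)$.

\subsection{Lower bounds}
We count real arithmetic operations, square roots, comparisons and random draws at unit cost. The hypothesis below is understood in the same model.

Let $\textsc{Run}(\theta)$ be the following task. The input is a consistent system of $m$ equations with unit rows, and a point $x_0$. The output is the list of indices of $m$ successive $\theta$-greedy steps from $x_0$. A shorter list is allowed if it ends at a point with $f\le f(x_0)/2$. For fixed $\theta<1$, Theorem~\ref{main} solves this task in $\tO(m(m+n))$ operations.

The \emph{Orthogonal Vectors problem} asks, for two sets $P,Q\subset\{0,1\}^D$ of size $N$, whether $\langle p,q\rangle=0$ for some $p\in P$, $q\in Q$. The \emph{Orthogonal Vectors hypothesis} states that for every $\alpha>0$ there is $c>0$ such that no randomized algorithm solves this problem for $D=\lceil c\log N\rceil$ in $O(N^{2-\alpha})$ operations with error probability at most $1/3$. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wil}.

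\begin{theorem}\label{ov}
Assume the Orthogonal Vectors hypothesis. Fix $\theta\in(1/2,1]$, $\alpha\in(0,1)$ and $C>0$. No algorithm solves $\textsc{Run}(\theta)$ with probability at least $2/3$ in $O(m^{2-\alpha}n^C)$ operations.
\end{theorem}

So, with preprocessing included, the term $m$ in the cost per step cannot be replaced by $m^{1-\alpha}\,\mathrm{poly}(n)$. The next result explains why we allow $\delta>0$.

\begin{theorem}\label{triangle}
Suppose that $\textsc{Run}(1)$ can be solved for $n\times n$ systems in $T(n)$ operations with probability at least $2/3$. Then one can decide whether a graph on $N$ vertices has a triangle in $T(3N+3)+O(N^2)$ operations, with the same probability.
\end{theorem}

The exact rule at amortized cost $\tO(m+n)$ would thus detect triangles in $\tO(N^2)$ operations. To our knowledge, no algorithm for dense graphs improves on the exponent of matrix multiplication; see \cite{VW} for the connection between these problems.

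\subsection{Proof of the theoretical results}
The first computation is familiar from the analysis of Kaczmarz methods with noise \cite{Nee,HN}. We apply it with an earlier iterate in the role of the solution, and with the residual of that iterate in the role of the noise.

\begin{proposition}\label{p_slow}
Every sequence of projections onto the constraints, in any order, satisfies \eqref{slow} with $\Lambda=1$.
\end{proposition}
\begin{proof}
Fix $t$ and consider a step $j\ge t$ that moves the iterate, using constraint $i$. Put $\rho=\langle a_i,x_j\rangle-b_i$ and $\rho'=\langle a_i,x_t\rangle-b_i$. Then $x_{j+1}=x_j-\rho a_i$ and $\langle a_i,x_j-x_t\rangle=\rho-\rho'$. For an equation, $|\rho'|\le f(x_t)$. For an inequality, $\rho>0$ and $\rho'\le f(x_t)$. In both cases
$$
\|x_{j+1}-x_t\|_2^2-\|x_j-x_t\|_2^2=2\rho\rho'-\rho^2\le2|\rho|f(x_t)-\rho^2\le f(x_t)^2 .
$$
Sum over $t\le j<u$.
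\end{proof}

\begin{proposition}\label{p_sketch}
For every $v\in\R^n$, every $i$ and both signs,
$$
\E\exp\Big(\pm\frac{\mathcal S_\tau(v)_i-(Av)_i}{B}\Big)\le e^{L/H}.
$$
With probability at least $1-e^{-L}$, the sketch reads at most $2\|v\|_2^2/\eta^2+L$ columns.
\end{proposition}
\begin{proof}
Only coordinates with $0<\pi_j<1$ contribute to the error. For such $j$, put $w=A_{ij}v_j/\pi_j$ and $Y=\xi_j\clip(w)$. Then $|Y|\le B$ and $\E Y^2\le\pi_jw^2=A_{ij}^2\eta^2$. Since $|w-\clip(w)|\le w^2/(4B)$, we also have $|\E Y-A_{ij}v_j|\le A_{ij}^2\eta^2/(4B)$. The inequality $e^y\le1+y+\frac34y^2$ for $|y|\le1$ now gives
$$
\E e^{\pm(Y-A_{ij}v_j)/B}\le\exp\Big(\frac{|\E Y-A_{ij}v_j|}{B}+\frac{3\E Y^2}{4B^2}\Big)\le\exp\Big(\frac{A_{ij}^2\eta^2}{B^2}\Big).
$$
Multiply over $j$, and use $\|a_i\|_2=1$ and $\eta^2/B^2=L/H$.

The number $X=\sum_j\xi_j$ of columns satisfies $\E e^X\le\exp((e-1)\sum_j\pi_j)\le\exp(2\|v\|_2^2/\eta^2)$. Markov's inequality gives the second claim.
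\end{proof}

\begin{proposition}\label{p_select}
Suppose that the iterates always satisfy \eqref{slow}. Each iterate may depend on all random choices made before it is received. With probability at least $1-1/(mK)$, the following hold, where $k$ is the number of selections made.
\begin{enumerate}
\item[(i)] Every selected index is $(1-\delta)$-greedy.
\item[(ii)] The sketches read at most $1026\,\Lambda\delta^{-2}H^2(J+1)Lk$ columns in total.
\item[(iii)] At most $2+\log_2(1/\varepsilon)+(J+1)k/n$ phases are started.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: the intervals.} Fix a phase and a scale. Suppose that the call at time $t$ uses $I$. By minimality of $I$, the half of $I$ containing $t$ contains no earlier call. So the left half of $I$ contains a call, and $t$ is the first call in the right half. In particular, each interval is used at most once.

If the phase makes $T$ selections, all its calls occur at times at most $T$. For $1\le h\le H$, at most $2T/2^h$ dyadic intervals of length $2^h$ have a right half that meets $[0,T]$. Summing over $h$, the scales and the phases, we obtain
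\begin{equation}\label{lengths}
\sum_{\text{all sketches}}|I|\le2H(J+1)k .
\end{equation}

\emph{Step 2: the errors.} Fix an iteration number, and condition on any history in which a phase starts there. Fix a scale $\ell$, a row $i$ and a time $1\le t<2^H$. Let $\mathcal I$ be the family of dyadic intervals whose right half contains $t$. It has at most $H$ members. Let $Z$ be the sum of the errors $\mathcal S_{\tau_\ell}(v)_i-(Av)_i$ over those calls of scale $\ell$ in this phase that use a member of $\mathcal I$.

The interval and the vector $v$ of a call are determined before its Bernoulli variables are drawn. By Proposition~\ref{p_sketch}, the running product of the factors $\exp(\pm\text{error}/B-L/H)$ over these calls is therefore a supermartingale. It has at most $H$ factors, so $\E e^{\pm Z/B}\le e^L$. As $2LB=\delta\tau_\ell/8$, we get
$$
\mathbb P\{|Z|>\delta\tau_\ell/8\}\le2e^{-L}.
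$$

We claim that if scale $\ell$ is called at time $t$, then $Z$ is the error in the $i$-th entry of $\hat r^{\,\ell,t}$. Let $I_h$ be the dyadic interval of length $2^h$ containing $t$, and let $t_h$ be the first call of scale $\ell$ in $I_h$. Then
\begin{equation}\label{chain}
t=t_0\ge t_1\ge\dots\ge t_H=0 .
\end{equation}
If $t_h<t_{h-1}$, then $I_h\in\mathcal I$, and the call at $t_{h-1}$ uses $I_h$ and adds its sketch to $\hat r^{\,\ell,t_h}$. Conversely, if $I_h\in\mathcal I$ is used by some call, Step 1 shows that this call is $t_{h-1}$ and that $t_h<t_{h-1}$. The estimate at time $0$ is exact, so the claim follows by telescoping along \eqref{chain}.

There are at most $K^2(J+1)m$ relevant choices of the starting iteration, $t$, $\ell$ and $i$. There are at most $K(J+1)$ sketches. By the union bound, outside an event of probability $3(J+1)mK^2e^{-L}=1/(mK)$, every call satisfies
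\begin{equation}\label{accuracy}
\|\hat r^{\,\ell,t}-(Ax_{(t)}-b)\|_\infty\le\delta\tau_\ell/8,
\end{equation}
and every sketch obeys the column bound of Proposition~\ref{p_sketch}. Assume both from now on.

\emph{Step 3: the selections.} If scale $\ell$ passes the test at time $t$, then \eqref{accuracy} gives $f(x_{(t)})>\tau_\ell/4$. The distance to the selected constraint is at least
$$
F(\hat r^{\,\ell,t})-\delta\tau_\ell/8\ \ge\ f(x_{(t)})-\delta\tau_\ell/4\ \ge\ (1-\delta)f(x_{(t)}).
$$
Selections at time $0$ are exact. This proves (i).

\emph{Step 4: the columns.} If scale $\ell$ fails the test, then \eqref{accuracy} gives
\begin{equation}\label{fail}
f(x_{(t)})\le\tau_\ell/2 .
\end{equation}
We deduce that $f(x_{(t)})\le\tau_\ell$ at every call of scale $\ell$. This is clear for $t=0$. For $t\ge1$ and $\ell<J$, it is \eqref{fail} for scale $\ell+1$. For $\ell=J$, it follows from \eqref{slow}, since
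\begin{equation}\label{growth}
f(x_{(t)})\le\tau_0+\|x_{(t)}-x_{(0)}\|_2\le\big(1+\sqrt{\Lambda2^H}\big)\tau_0\le\tau_J\qquad\text{for }t\le2^H .
\end{equation}

Consider a call of scale $\ell$ that uses $I$. Its reference time $t'$ is itself a call of scale $\ell$, so $f(x_{(t')})\le\tau_\ell$. By \eqref{slow}, $\|x_{(t)}-x_{(t')}\|_2^2\le\Lambda|I|\tau_\ell^2$. This holds however large $f$ has been between $t'$ and $t$. By \eqref{parameters}, the call reads at most
$$
512\,\Lambda\delta^{-2}HL|I|+L\le513\,\Lambda\delta^{-2}HL|I|
$$
columns. Together with \eqref{lengths}, this proves (ii).

\emph{Step 5: the phases.} At most $k/2^H\le k/n$ phases end by reaching time $2^H$. By \eqref{growth}, each of them multiplies $f$ by at most $2^J$. Every other completed phase at least halves $f$, by \eqref{fail} with $\ell=0$. Set aside the last two phases, and let $M$ of the others be of the second kind. The next-to-last phase started with $f>\varepsilon f(x_0)$, so $\varepsilon<2^{Jk/n-M}$. This proves (iii).
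\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{main}.}
Propositions~\ref{p_slow} and \ref{p_select} give (a).

For (b), a projection costs $O(n)$ and the start of a phase costs $O(mn)$. There are at most $(J+1)k$ calls at positive times. Each costs $O(m+n)$, plus $O(m)$ for every column it reads. Parts (ii) and (iii) of Proposition~\ref{p_select} now give \eqref{dense_cost}.

The interval used by a new call contains the latest earlier call of the same scale. Hence its reference time belongs to the chain \eqref{chain} of that earlier call. For each scale, it is thus enough to keep the iterates and estimates along one chain, as a stack. A new call removes the entries later than $t'$ and adds one entry. Each stack has at most $H+1$ entries, which gives the storage bound.

For (c), keep only the latest estimate of each scale, in an array. Place a binary tree of partial maxima over the values $\varphi_i(\hat r_i)$. Store on the stack the sparse terms of the sketches along the chain. Each term is added to the array once and subtracted at most once. A column therefore costs $O(\dc\log m)$, and a maximizing index is read from the root of the tree.

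Record also the index and coefficient of each projection in the current phase. An increment $x_{(t)}-x_{(t')}$ is a combination of fewer than $|I|$ rows, so it can be formed and sampled in $O(|I|\dr)$ operations. By \eqref{lengths}, this totals $\tO(k\dr)$. Finally, starting a phase costs $O(\nnz(A)+(J+1)m)$, and $m\le\nnz(A)\le n\dc$. Parts (ii) and (iii) of Proposition~\ref{p_select} give \eqref{sparse_cost}. \qed

\medskip
\noindent{\bfseries Proof of Theorem~\ref{others}.}
By Proposition~\ref{p_select} and the count used for \eqref{dense_cost}, it suffices to verify \eqref{slow} for any sequence of indices.

For coordinate descent, let $\rho_j$ be the partial derivative used at step $j$. The rows have unit norm, so this step lowers $\Phi$ by at least $\rho_j^2/2$. A convex function with a $1$-Lipschitz gradient satisfies
$$
\tfrac12\|\nabla g(w')-\nabla g(w)\|_2^2\le g(w')-g(w)-\langle\nabla g(w),w'-w\rangle
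$$
\cite[Theorem 2.1.5]{Nes}. Since $\|\nabla\Phi(y_t)\|_\infty=f(x_t)$, it follows that
\begin{align*}
\tfrac12\|x_u-x_t\|_2^2&\le\Phi(y_u)-\Phi(y_t)-\langle\nabla\Phi(y_t),y_u-y_t\rangle\\
&\le\sum_{j=t}^{u-1}\Big(|\rho_j|f(x_t)-\tfrac12\rho_j^2\Big)\le\tfrac12(u-t)f(x_t)^2 .
\end{align*}

For OMP, let $A'x=b'$ consist of the distinct equations selected before step $u$. The vector $x_u-x_t$ lies in the row space of $A'$, so $\mu\|x_u-x_t\|_2\le\|A'(x_u-x_t)\|_2=\|b'-A'x_t\|_2$. The last vector has at most $u-t$ nonzero entries, each at most $f(x_t)$ in absolute value. \qed

\medskip
For the lower bounds, we build equations that steer the iterates along a prescribed path $z_0,\dots,z_K$. Additional coordinates $w_t$ serve as a clock.

\begin{proposition}\label{p_clock}
Let $0<\nu<1$, and let $w_0,\dots,w_K$ be unit vectors with $|\langle w_t,w_u\rangle|\le\nu$ for $t\ne u$. Suppose that $\|z_{j+1}-z_j\|_2\|z_u-z_t\|_2\le\nu/2$ for all $j,t,u$. Put $y_t=(w_t/\sqrt2,\,z_t)$, and define the \emph{clock equations}
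$$
\langle y_{j+1}-y_j,\ x-y_{j+1}\rangle=0,\qquad0\le j<K .
$$
For $t<K$, the projection of $y_t$ onto clock equation $t$ is $y_{t+1}$, at a distance between $\sqrt{1-\nu}$ and $\sqrt{1+2\nu}$. The distance from $y_t$ to any other clock equation is at most $(\frac12+2\nu)/\sqrt{1-\nu}$.
\end{proposition}
\begin{proof}
Equation $t$ passes through $y_{t+1}$ and has normal $y_{t+1}-y_t$. Moreover,
$$
\|y_{t+1}-y_t\|_2^2=1-\langle w_t,w_{t+1}\rangle+\|z_{t+1}-z_t\|_2^2\in[1-\nu,\,1+2\nu].
$$
If $t=j+1$, then $y_t$ satisfies equation $j$. If $t\notin\{j,j+1\}$, then
$$
|\langle y_{j+1}-y_j,\,y_{j+1}-y_t\rangle|\le\tfrac12(1+3\nu)+\tfrac\nu2=\tfrac12+2\nu .
$$
Divide by $\|y_{j+1}-y_j\|_2\ge\sqrt{1-\nu}$.
\end{proof}

The resulting systems need not be consistent. One extra unknown repairs this.

\begin{proposition}\label{p_consistent}
Let $y_0,\dots,y_K$ be successive projections for a system of equations with unit rows $a_i$. Suppose that $|b_i|\le U$ and $\|y_t\|_2\le U$ for all $i,t$, and let $0<\zeta\le1/U$. The system with unit rows
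$$
a_i'=\Big(\sqrt{1-\zeta^2b_i^2}\,a_i,\ \zeta b_i\Big)
$$
and the same right-hand side is consistent. Run the same indices on it from $(y_0,0)$. Then at each time $t\le K$, every residual differs from the original one by at most $8K\zeta U^2$.
\end{proposition}
\begin{proof}
The point $(0,1/\zeta)$ is a solution. Identify $a_i$ with $(a_i,0)$ and $y_t$ with $(y_t,0)$. Then $\|a_i'-a_i\|_2\le2\zeta U$. By \eqref{iter}, the projections of $y_t$ onto the old and new $i$-th equations differ by at most $(|b_i|+2\|y_t\|_2)\|a_i'-a_i\|_2\le6\zeta U^2$. Projections are nonexpansive, so the new iterate at time $t$ is within $6t\zeta U^2$ of $y_t$. The residuals differ by at most $6t\zeta U^2+2\zeta U^2$.
\end{proof}

\noindent{\bfseries Proof of Theorem~\ref{ov}.}
Fix $c$, and take an instance $P,Q$ with $D=\lceil c\log N\rceil$ and $N$ large. We first separate orthogonal from non-orthogonal pairs by a Chebyshev embedding, a technique from \cite{Val,APRS}.

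Let $d=\lceil\sqrt{7D}\rceil\le D$, let $T_d$ be the Chebyshev polynomial of degree $d$, and set
$$
\psi(u)=\tfrac12T_d\big(1+(1-u)/D\big).
$$
Then $|\psi(u)|\le1/2$ for $1\le u\le D$. Also $4\le\psi(0)\le4^d$, because $T_d(1+1/D)\ge1+d^2/D$ and $T_d(2)\le4^d$. Newton's formula gives $\psi(u)=\sum_{j=0}^d\beta_j\binom uj$. Here $\beta_j$ is the $j$-th forward difference of $\psi$ at $0$, so $|\beta_j|\le8^d$.

For $S\subset\{1,\dots,D\}$ write $p_S=\prod_{j\in S}p_j$. For binary vectors,
$$
\psi(\langle p,q\rangle)=\sum_{|S|\le d}p_S\,\beta_{|S|}q_S .
$$
The sum has $D'\le(D+1)^d$ terms. Extend $(p_S)_S/\sqrt{D'}$ by one coordinate to a unit vector $\hat p$. Extend $\sqrt{D'}(\beta_{|S|}q_S)_S$ by a zero to a vector $\hat q$. Then
$$
\langle\hat p,\hat q\rangle=\psi(\langle p,q\rangle),\qquad\|\hat q\|_2\le R:=8^dD' .
$$
Since $d\log(D+1)=o(\log N)$, both $D'$ and $R$ are $N^{o(1)}$.

Choose a constant $\nu>0$ with $\frac12+2\nu<\theta(1-\nu)$. Necessarily $\nu<1/6$. Join the $N$ points $\hat q$ by a polygonal path, and cut each segment into $\lceil8R^2/\nu\rceil$ equal pieces. Let $z_0,\dots,z_{K-1}$ be the resulting points, and put $z_K=z_{K-1}$. The steps have length at most $\nu/(4R)$ and the path has diameter at most $2R$, as Proposition~\ref{p_clock} requires. For $w_0,\dots,w_K$ take normalized random sign vectors in dimension $O(\nu^{-2}\log K)$. By Hoeffding's inequality, they satisfy that proposition with probability at least $0.99$.

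In the unknown $x=(w,z)$, take the $K$ normalized clock equations and the $N$ \emph{test equations} $\langle\hat p,z\rangle=0$, $p\in P$. Start at $y_0$.

Suppose there is no orthogonal pair. By convexity, every test equation is within distance $1/2$ of every $y_t$. For $t<K$, clock equation $t$ is at distance at least $\sqrt{1-\nu}$ from $y_t$. All other equations are at distance at most
$$
(\tfrac12+2\nu)/\sqrt{1-\nu}<\theta\sqrt{1-\nu}.
$$
So $t$ is the only $\theta$-greedy index at $y_t$. Moreover $5/6\le f(y_t)^2\le4/3$, which excludes an early stop. Every valid output therefore begins with $0,1,\dots,K-1$.

Suppose instead that $\langle p,q\rangle=0$, and choose $t<K$ with $z_t=\hat q$. A test equation is then at distance at least $4$ from $y_t$, while clock equation $t$ is at distance at most $\sqrt{4/3}<4\theta$. So no valid output begins with $0,1,\dots,K-1$.

All these comparisons have constant margins. By Proposition~\ref{p_consistent} with $U=R+1$ and a suitable $\zeta=N^{-O(1)}$, they remain true for a consistent system. It has $m=N^{1+o(1)}$ equations and $n=N^{o(1)}$ unknowns, and it is built in $N^{1+o(1)}$ operations. The assumed algorithm would decide the instance in $N^{2-\alpha+o(1)}$ operations with probability at least $0.66$. A majority vote over a constant number of runs raises this above $2/3$. As $c$ was arbitrary, this contradicts the hypothesis. \qed

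\medskip
\noindent{\bfseries Proof of Theorem~\ref{triangle}.}
Label the vertices $0,\dots,N-1$, and let $\chi_i\in\{0,1\}^N$ indicate the neighbors of $i$. Put $p_i=(\chi_i,\chi_i)$ and $q_t=(\chi_t,Ne_t)$. Then $\langle p_i,q_t\rangle\ge N+1$ if $\{i,t\}$ is an edge of a triangle, and $0\le\langle p_i,q_t\rangle\le N$ otherwise. Set
$$
\sigma=\frac1{200N^3},\qquad\nu=32N^2\sigma^2,\qquad\Delta=\frac{\sigma}{2\sqrt{2N}},
$$
and note that $\nu\le\Delta/2$.

Let $K=N$, let $z_t=\sigma(q_t,0)$ for $t<N$, and let $z_N=0$. Take for $w_0,\dots,w_N$ the standard basis of $\R^{N+1}$. Since $\|z_t\|_2\le2N\sigma$, Proposition~\ref{p_clock} applies. At $y_t$ with $t<N$, clock equation $t$ is at a distance in $[1-\nu,1+\nu]$, and the other clock equations are within $0.6$.

Extend $p_i/\sqrt{2N}$ by one coordinate to a unit vector $\hat p_i$. Add the test equations $\langle\hat p_i,z\rangle=(2N+1)\Delta-1$. The residual of test equation $i$ at $y_t$ is
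$$
1+\Delta\big(2\langle p_i,q_t\rangle-2N-1\big).
$$
It is at least $1+\Delta$ if $\{i,t\}$ is an edge of a triangle, and it lies in $[0,1-\Delta]$ otherwise.

If there is no triangle, the only greedy indices from $y_0$ are thus $0,1,\dots,N-1$, in this order, and $f$ does not halve before they are used. If there is a triangle, this sequence is not greedy. All margins are at least $\Delta/2$, so Proposition~\ref{p_consistent} with $U=2$ and a suitable $\zeta=N^{-O(1)}$ preserves both conclusions. The consistent system has $2N$ equations and $3N+3$ unknowns. Repeating a test equation makes it square, and the construction takes $O(N^2)$ operations. \qed

\section{Comparison of the methods}
Table~\ref{costs} lists the cost of one step and the guarantee on the selected equation.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Method & Dense & Sparse & Selected equation\\
\hline
Randomized Kaczmarz \cite{SV} & $n$ & $\dr$ & random\\
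SKM \cite{DHN} & $sn$ & $s\,\dr$ & best of $s$ rows\\
Motzkin, direct \cite{Nut} & $mn$ & $\dr\dc$ & farthest\\
ISM (Theorem~\ref{main}) & $m+n$ & $\dr+\dc$ & $(1-\delta)$-greedy\\
\hline
\end{tabular}
\caption{Operations per step without a stored Gram matrix, up to logarithms. For ISM, $\delta$ is fixed, the cost is amortized, and the term $\nnz(A)\log(2/\varepsilon)$ is omitted.}
\label{costs}
\end{table}

The omitted term is absorbed once $k\ge n\log(2/\varepsilon)$. For example, take a dense $n\times n$ system, a fixed $\delta$ and an inverse polynomial tolerance. Then $n$ steps of ISM cost $\tO(n^2)$, about as much as reading the matrix. The direct implementation needs order $n^3$ operations, and the Gram matrix approach needs a full matrix product.

The comparison is asymptotic. We have not optimized the constants or logarithms, and we report no numerical experiments. ISM also reads columns, so it does not apply when only rows are available. Finally, our results concern the cost of following the greedy rule. We do not claim a new worst-case bound for solving \eqref{system}, where primal-dual and accelerated methods such as \cite{CHW,CJJS} also compete.

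\section{Conclusions}
Sketching the increments of the iterates makes near-greedy Motzkin steps cheap on every matrix. For fixed $\theta<1$, the amortized cost is $\tO(m+n)$ with high probability, apart from about one matrix-vector product per bit of accuracy. For $\theta>1/2$, the exponent of $m$ is optimal under the Orthogonal Vectors hypothesis, and the exact rule is at least as hard as triangle detection.

The range $\theta\le1/2$ is not covered by our lower bound, because most competing clock equations are about half as far as the intended one. It would be interesting to know whether a small constant $\theta$ admits an amortized cost of $m^{1-\alpha}\,\mathrm{poly}(n)$, and whether Theorem~\ref{main} has a deterministic counterpart.

\end{document}
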